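# The Higher-Order Kolmogorov-Smirnov Test Is Nearly a Moment Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order Kolmogorov-Smirnov (KS) statistic maximizes a difference of truncated $k$th moments over a knot. We ask how often this maximization changes the decision, compared with leaving the knot at the origin. We show that a nonzero knot can exploit only the part of the $k$th moment that the $(k-1)$st moment does not explain. This gives a reflection principle for the permutation null, with the best constant, and exponential bounds that need no moment assumptions. It also gives closed-form bounds on the asymptotic null. The tail of each one-sided supremum lies between $\bar\Phi(u/\sigma)$ and $\bar\Phi(u/\sigma)+\bar\Phi(u/\tau)$, where $\sigma^2$ is a variance and $\tau^2$ a residual variance, and the upper bound cannot be improved. For centered Gaussian data at a level near 5%, the limiting null probability that the knot search matters is below $4\times10^{-8}$ for $k=2$, and below $2\times10^{-13}$ for $k=3$. Finally, we give a rescaled test that recovers the evidence the original one discards.

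## 1 INTRODUCTION

Take independent samples of sizes $m$ and $n$ from distributions $P$ and $Q$ on the line, with empirical distributions $P_m$ and $Q_n$. Put $N=m+n$ and $\Delta=\sqrt{mn/N}\,(P_m-Q_n)$, and write $\mu f=\int f\,d\mu$.

Building on Wang et al. (2014), Sadhanala et al. (2019) proposed a test of $P=Q$ that maximizes $|\Delta f|$ over a $k$th order total variation ball, pinned at the origin. By their representer theorem, the statistic is, up to a deterministic factor,
$$
T=\max_\pm\ \sup_{t\ge0}\,|\Delta g_t^\pm|,\qquad g_t^\pm(x)=(\pm x-t)_+^k. \tag{1}
$$
Throughout, $k\ge1$ is an integer. The search over the knot $t$ makes the test consistent against all fixed alternatives with enough moments. Without the search we would have
$$
T_0=\max_\pm|\Delta g_0^\pm|, \tag{2}
$$
which compares only the two half moments $\mathbb E X_+^k$ and $\mathbb E(-X)_+^k$.

**Does the Knot Matter?** We study how often $T$ exceeds a threshold that $T_0$ does not. Let $\ell^\pm(x)=(\pm x)_+^{k-1}$, with $x_+^0=1\{x>0\}$, and define
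$$
\sigma_\pm^2=\mathrm{Var}_P(g_0^\pm),\qquad \tau_\pm^2=\min_b\,\mathrm{Var}_P(g_0^\pm-b\,\ell^\pm). \tag{3}
$$
Critical values of $T$ are on the scale of $\sigma_\pm$. We will show that when $P=Q$,
$$
\limsup_{m,n\to\infty}\mathbb P(T>u\ge T_0)\le\epsilon(u):=2\bar\Phi(u/\tau_+)+2\bar\Phi(u/\tau_-). \tag{4}
$$
Here $\bar\Phi$ is the standard normal tail, and $\bar\Phi(u/0)=0$ for $u>0$. Consecutive powers tend to be highly correlated, so $\tau_\pm$ is often much smaller than $\sigma_\pm$.

**Motivating Example.** Let $P=N(0,1)$ and $u=2.25\,\sigma_\pm$, so that the test $T_0>u$ has asymptotic level just under 5%. Table 1 evaluates (4), and its analog under local alternatives of noncentrality $\delta=3$ (Corollary 1). Against such alternatives the 5% likelihood ratio test has power 0.91. The opening simulation of Sadhanala et al. (2019) corresponds to $\delta\approx2.9$.

| $k$ | $\sigma_\pm^2/\tau_\pm^2$ | Null | Any local alternative, $\delta=3$ |
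|---|---|---|---|
| 1 | 1.88 | $5\times10^{-3}$ | $0.65$ |
| 2 | 6.27 | $4\times10^{-8}$ | $9\times10^{-3}$ |
| 3 | 10.99 | $2\times10^{-13}$ | $10^{-5}$ |
| 4 | 15.26 | $4\times10^{-18}$ | $10^{-8}$ |
| 5 | 19.25 | $2\times10^{-22}$ | $10^{-11}$ |

*Table 1: Upper bounds, rounded up, on the limiting probability that the knot search changes the decision.*

For $k\ge2$, then, the knot search adds less than 0.01 to the limiting power against every alternative of this strength.

**Summary of Contributions.**

- We prove a deterministic inequality that bounds $T$, whenever $T>T_0$, by the maximum of a martingale ending at a residual moment difference.
- For $m=n$ and every data set, we show that the permutation tails of $T$ and $T_0$ agree within the sharp factor 2. For all $m,n$ we give explicit sub-Gaussian bounds.
- We prove (4). Its one-sided version is optimal over distributions, and has the exact exponent for each nondegenerate distribution.
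- We bound the local power gained by the knot search. We also give a rescaled test that is more efficient whenever the population knot is nonzero.

**Other Related Work.** Sadhanala et al. (2019) identified the null limit of $T$ as a Gaussian supremum, and proved tail bounds with unspecified constants. They left open how the limit depends on $P$, and whether it can be used in practice. Paik et al. (2023) gave a multivariate extension. One-sided versions of (1) are standard tests of stochastic dominance (McFadden, 1989; Barrett and Donald, 2003). McFadden gave analytic tail bounds for second-order dominance, but these tests are usually calibrated by simulation.

It is known that a Gaussian supremum can be tail-equivalent to its coordinate of largest variance (Talagrand, 1988); see Gao and Yang (2014) for integrated Brownian motion. Rice and Euler characteristic methods give expansions with exponentially smaller remainders, governed by conditional variances (Taylor et al., 2005; Azaïs and Wschebor, 2009). Those expansions concern $u\to\infty$ under regularity conditions. Our bounds hold at every threshold, and have finite-sample counterparts.

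Our reflection step adapts the proof of Lévy's inequality, and reflection was applied to the classical two-sample KS statistic by Gnedenko and Korolyuk (1951). Our martingale is of the type used by Khmaladze (1981). Its use for sampling without replacement follows Serfling (1974) and Barber (2024).

**Outline.** Section 2 gives the deterministic inequality. Sections 3 and 4 treat the permutation and asymptotic nulls, Section 5 treats power, and Section 6 discusses the multivariate case. Proofs are in the appendix.

## 2 CROSSING POINTS

The two sides of the origin are exchanged by $x\mapsto-x$, so we work on the right and drop the $+$ from the notation. For $b\ge0$, define the residual
$$
r(x)=g_0(x)-b\,\ell(x)=x_+^k-b\,x_+^{k-1}.
$$

### 2.1 Representer Bound

Let $\mu$ be a finitely supported signed measure. For $s\ge0$, put
$$
B(s)=\mu((s,\infty)),\qquad U(s)=\int_{(s,\infty)}\big(r(x)-r(s)\big)\,d\mu(x).
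$$
Let $\mathcal C=\{0\}\cup\{s>0:B(s-)B(s)\le0\}$. When $\mu=\Delta$, the positive elements of $\mathcal C$ are the points where the two empirical distribution functions meet or cross.

**Theorem 1.** *For every $k\ge1$ and every $b\ge0$,*
$$
\sup_{t\ge0}\mu g_t\le\max\Big\{\mu g_0,\ \sup_{s\in\mathcal C}U(s)\Big\}.
$$

**Remark 1.** The left side does not involve $b$, so we may choose $b$ to make $r$ small. This freedom comes from the first-order condition at an interior knot, which says that a truncated moment difference of order $k-1$ vanishes or changes sign.

### 2.2 Martingale Form

Let $\mathcal L$ consist of the half-lines $(-\infty,s]$ with $s\ge0$, and $(-\infty,s)$ with $s>0$. Fix a distribution $P$ with $k$ moments. For $L\in\mathcal L$, let $\kappa_L=\mathbb E_P[r(X)\mid X\in L]$, with $\kappa_L=0$ if $P(L)=0$, and set
$$
r_L=r\,1_{L^c}+\kappa_L1_L.
$$
As $L$ shrinks, $r_L(X)$ is a martingale under $P$ that ends at $r(X)$.

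**Lemma 1.** *Suppose that $\mu(\mathbb R)=0$, and that $\mu(L)=0$ whenever $L\in\mathcal L$ and $P(L)=0$. Then $\sup_{s\in\mathcal C}U(s)\le\sup_{L\in\mathcal L}\mu r_L$. Consequently,*
$$
\sup_{t\ge0}\mu g_t\le\max\Big\{\mu g_0,\ \sup_{L\in\mathcal L}\mu r_L\Big\}. \tag{5}
$$

## 3 PERMUTATION NULL

In this section the pooled sample $z_1\ge\cdots\ge z_N$ is fixed and arbitrary, with ties allowed. Under $\mathbb P_\pi$, the first sample is a uniformly random subset of $m$ indices. The coefficients $b_\pm\ge0$ in $r^\pm=g_0^\pm-b_\pm\ell^\pm$ may depend on the pooled sample, and so may the choice of origin.

### 3.1 Reflection Principle for $m=n$

Let $R=\max_\pm|\Delta r^\pm|$.

**Theorem 2.** *If $m=n$, then for every $u>0$,*
$$
\mathbb P_\pi(T\ge u,\ T>T_0)\le2\,\mathbb P_\pi(R\ge u), \tag{6}
$$
$$
\mathbb P_\pi(T_0\ge u)\le\mathbb P_\pi(T\ge u)\le2\,\mathbb P_\pi(T_0\ge u). \tag{7}
$$
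*For each $k\ge1$, the constant 2 is the best possible in both inequalities.*

**Remark 2.** Some balance is needed. Take $k=m=1$, and let the pooled sample consist of $0$, $N+1$, and $N-2$ ones. At $u=\sqrt{N/(N-1)}$, the knot $t=1$ gives $\mathbb P_\pi(T\ge u)=1$, while $\mathbb P_\pi(T_0\ge u)=2/N$.

### 3.2 Tail Concentration for All $m,n$

Let $\xi_i$ indicate that $z_i$ belongs to the first sample. For $1\le j<N$, define
$$
h_j=r(z_j)-\frac1{N-j}\sum_{i>j}r(z_i),\qquad
M_j=\sqrt{\frac N{mn}}\sum_{i\le j}h_i\bigg(\xi_i-\frac{m-\sum_{l<i}\xi_l}{N-i+1}\bigg).
$$
Choose $b\ge0$ to minimize $\frac N{4mn}\sum_jh_j^2$. Call the minimum $\hat\tau_+^2$, and call the value at $b=0$ $\hat\sigma_+^2$. Repeat the construction for the reflected data, and set
$$
\hat\sigma=\max_\pm\hat\sigma_\pm,\qquad\hat\tau=\max_\pm\hat\tau_\pm,\qquad V=\max_{\pm,\,j}|M_j^\pm|.
$$

**Theorem 3.** *We always have $T\le\max\{T_0,V\}$. Moreover, for every $u>0$,*
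$$
\mathbb P_\pi(T\ge u,\ T>T_0)\le\mathbb P_\pi(V\ge u)\le4e^{-u^2/(2\hat\tau^2)},\qquad
\mathbb P_\pi(T\ge u)\le4e^{-u^2/(2\hat\sigma^2)}.
$$

**Remark 3.** Thus $\min\{1,4e^{-T^2/(2\hat\sigma^2)}\}$ is a valid p-value at every sample size and for every $P=Q$, without resampling. Here and below, $0/0=0$.

## 4 ASYMPTOTIC NULL

We use two standard results.

First, a suitably measurable VC-subgraph class with a square-integrable envelope is Donsker (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7). When $P=Q$, the process $\Delta$ indexed by such a class converges weakly to a separable centered Gaussian process $\mathbb G$, with $\mathrm{Cov}(\mathbb Gf,\mathbb Gg)=\mathrm{Cov}_P(f,g)$. Every class below lies in a finite-parameter family whose subgraphs are described by finitely many polynomial inequalities. Hence only the envelope needs checking.

Second, let $Y,Y'$ be centered Gaussian vectors with equal variances, such that $\mathrm{Cov}(Y_i,Y_j)\ge\mathrm{Cov}(Y_i',Y_j')$ for all $i,j$. Then $\mathbb P(\max_iY_i>u)\le\mathbb P(\max_iY_i'>u)$ for all $u$ (Slepian, 1962).

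### 4.1 Closed-Form Bounds

The limit of $T$ is the maximum of four one-sided suprema, one for each side and sign. Each has the form $H=\sup_{t\ge0}\mathbb Gg_t$.

**Theorem 4.** *Assume that $P=Q$ and $\mathbb E_P|X|^{2k}<\infty$. For every $u>0$, (4) holds, and*
$$
\bar\Phi(u/\sigma)\le\mathbb P(H>u)\le\bar\Phi(u/\sigma)+\bar\Phi(u/\tau). \tag{8}
$$

**Remark 4.** The limit of $T_0$ is $\max_\pm|Z_\pm|$, where $(Z_+,Z_-)$ is a centered normal pair with variances $\sigma_\pm^2$ and covariance $-(Pg_0^+)(Pg_0^-)$. So, up to the error $\epsilon(u)$, the asymptotic null of $T$ depends only on four numbers, the half moments of orders $k$ and $2k$. Its log-tail is asymptotic to $-u^2/(2\max_\pm\sigma_\pm^2)$. In particular, the first $k$ moments do not determine it, which answers a question of Sadhanala et al. (2019).

**Remark 5.** For data in $[0,c]$, the Barrett-Donald statistic for dominance of order $k+1$ equals $\sup_t\Delta g_t/k!$ after the substitution $x\mapsto c-x$. Since $\tau\le\sigma$, (8) gives its limiting tail under $P=Q$ within a factor of 2, for every $P$. For uniform $P$ and $k\ge2$, one has $\tau=\sigma/(2k)$.

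### 4.2 Sharpness

**Theorem 5.** *Fix $k\ge1$.*

*(a) Given $0<\tau\le\sigma$, there are finitely supported distributions on $[0,\infty)$ whose parameters (3) tend to $(\sigma,\tau)$, and along which $\mathbb P(H>u)\to\bar\Phi(u/\sigma)+\bar\Phi(u/\tau)$ for all $u>0$.*

*(b) For every $P$ with $2k$ moments, $\mathrm{Var}_P(\ell)>0$ and $\tau>0$,*
$$
\lim_{u\to\infty}u^{-2}\log\big(\mathbb P(H>u)-\bar\Phi(u/\sigma)\big)=-\frac1{2\tau^2}.
$$

### 4.3 Size of the Residual Variance

The pattern in Table 1 extends well beyond the normal distribution. In the next result, subscripts indicate the order.

**Proposition 1.** *Let $p=P(X\le0)\in(0,1)$.*

*(a) If $P$ has a log-concave density, then $\tau_k^2/\sigma_k^2\le1/(2kp)$.*

*(b) If $X\le c$ almost surely, then $\sum_{k\ge1}\tau_k^2/\sigma_k^2\le p^{-1}\log\big(c/\mathbb E[X\mid X>0]\big)$.*

For a log-concave distribution with median zero, the error term in (8) is therefore at most $\bar\Phi(\sqrt k\,u/\sigma)$.

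## 5 POWER

### 5.1 Local Alternatives

A sequence of alternatives has *noncentrality* $\delta$ at $P$ if its log likelihood ratio against $P^{\otimes N}$ converges in distribution, under $P^{\otimes N}$, to $N(-\delta^2/2,\delta^2)$.

**Corollary 1.** *Assume that $P$ has $2k$ moments and that $0<\epsilon(u)<1$. Under any sequence of alternatives with noncentrality $\delta$ at $P$,*
$$
\limsup\mathbb P(T>u\ge T_0)\le\bar\Phi\big(\bar\Phi^{-1}(\epsilon(u))-\delta\big).
$$

The knot search thus contributes little until $\delta$ approaches $u/\max_\pm\tau_\pm$. This is compatible with consistency, which concerns signals that grow without bound.

### 5.2 A Rescaled Test

By Theorem 3, a large value of $T$ is much stronger evidence when its knot is nonzero. Comparing $T$ with a single threshold discards this evidence. To keep it, define
$$
\widetilde T=\max\{T_0/\hat\sigma,\ V/\hat\tau\}.
$$
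After sorting, running sums compute $\widetilde T$ in $O(N)$ time for every fixed $k$, with no root finding.

**Corollary 2.** *For every data set, $\widetilde T\ge T/\hat\sigma$, and $\widetilde T\ge T/\hat\tau$ whenever $T>T_0$. Also, $\mathbb P_\pi(\widetilde T\ge x)\le8e^{-x^2/2}$ for all $x>0$.*

*Now let $m=n\to\infty$. Assume that $(P+Q)/2$ has $2k$ moments and charges both sides of the origin. Let $\sigma_*=\max_\pm\sigma_\pm$ and $\tau_*=\max_\pm\tau_\pm$ be computed under this distribution. Then $\hat\sigma\to\sigma_*$ and $\hat\tau\to\tau_*$ almost surely. If $\max_\pm\sup_t|(P-Q)g_t^\pm|$ is not attained at $t=0$, then almost surely*
$$
\liminf\frac{\widetilde T^2}{(T/\hat\sigma)^2}\ge\frac{\sigma_*^2}{\tau_*^2}.
$$

**Remark 6.** Under the null, the limiting tails of both $\widetilde T$ and $T/\hat\sigma$ lie between $2\bar\Phi(x)$ and $8e^{-x^2/2}$. The ratio above therefore measures approximate Bahadur efficiency. This efficiency is never below 1. It is at least $\sigma_*^2/\tau_*^2$ against every such alternative whose population knot is nonzero.

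## 6 DISCUSSION

When $\tau_\pm$ is well below $\sigma_\pm$, the higher-order KS test nearly coincides with a comparison of two half moments, both under the null and under moderate local alternatives. This makes the test easy to calibrate, but it limits what the knot search can detect.

The same mechanism operates in $\mathbb R^d$. The Radon-KS statistic of Paik et al. (2023) is, after scaling,
$$
T=\sup_{\|w\|=1,\ t\ge0}\big|\Delta(w^\top x-t)_+^k\big|.
$$
Let $T_0$ be its restriction to $t=0$, that is, to neurons without a bias. Let $\sigma_*$ and $\tau_*$ be the suprema over $w$ of the parameters (3) for $w^\top X$.

**Proposition 2.** *Assume that $P=Q$ has $2k$ moments, and that the origin is interior to its support. There is a constant $c<\infty$ such that, for all $u>c$,*
$$
\limsup\mathbb P(T\ge u,\ T>T_0)\le e^{-(u-c)^2/(2\tau_*^2)},\qquad\liminf\mathbb P(T_0\ge u)\ge2\bar\Phi(u/\sigma_*).
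$$

For symmetric log-concave $P$, Proposition 1 gives $\tau_*^2\le\sigma_*^2/k$.

Our results have three limitations. Table 1 concerns the limit, and in finite samples one should use Theorems 2 and 3. Theorem 5 concerns the one-sided bound, whereas (4) also involves a union bound. Corollary 2 compares efficiencies, and does not assert greater power at each fixed level.

## A Appendix

### A.1 Proof of Theorem 1

The function
$$
S(t)=\mu g_t=k\int_t^\infty(v-t)^{k-1}B(v)\,dv
$$
is continuous and vanishes for large $t$. Let $t$ maximize it. We may assume $S(t)>S(0)$, so that $t>0$.

If $k=1$, then $S'=-B$ away from the atoms, so $B(t-)\le0\le B(t)$. Hence $t\in\mathcal C$, and $U(t)=S(t)$.

Now let $k\ge2$, and define
$$
A(s)=k\int_s^\infty(v-s)\,v^{k-2}B(v)\,dv.
$$
The function $\psi(v)=v(1-t/v)_+^{k-1}$ is convex on $(0,\infty)$, being the perspective of a convex function. It vanishes on $(0,t]$, and $\psi(v)/v\to1$ as $v\to\infty$. So $\psi(v)=\int(v-s)_+\,d\gamma(s)$ for a probability measure $\gamma$ on $[t,\infty)$. Since $(v-t)_+^{k-1}=v^{k-2}\psi(v)$, Fubini's theorem gives $S(t)=\int A\,d\gamma$.

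The function $A$ is continuously differentiable, vanishes for large $s$, and satisfies $A(0)=S(0)<S(t)$. It therefore has a global maximizer $s^*>0$, with $A(s^*)\ge S(t)$ and $A'(s^*)=0$. Away from the atoms, $A''(s)=ks^{k-2}B(s)$. As $B$ is a right-continuous step function, maximality forces $B(s^*)\le0$.

Put $a=b(k-1)/k$, so that $r'(v)=kv^{k-2}(v-a)$ for $v>0$. Then
$$
U(s)=\int_s^\infty r'(v)B(v)\,dv=A(s)-(s-a)A'(s),
$$
and hence $U(s^*)=A(s^*)\ge S(t)$. If $s^*\in\mathcal C$, we are done.

Otherwise, let $s_0<s^*<s_1$ be the nearest points of $\mathcal C$. They exist because $\mathcal C$ is closed and contains $0$ and all large $s$. On $(s_0,s_1)$ we have $B<0$, so $U'(s)=-r'(s)B(s)$ has the sign of $s-a$. Thus on $[s_0,s_1]$ the continuous function $U$ is monotone, or decreases and then increases. In either case, $U(s^*)\le\max\{U(s_0),U(s_1)\}$. ∎

### A.2 Proof of Lemma 1

For $L=(-\infty,0]$ we have $r_L=r$, so $U(0)=\mu r_L$.

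For a positive $s\in\mathcal C$, take $L=(-\infty,s]$ and $L'=(-\infty,s)$. Since $\mu(\mathbb R)=0$,
$$
\mu r_L=U(s)+(r(s)-\kappa_L)B(s),\qquad\mu r_{L'}=U(s)+(r(s)-\kappa_{L'})B(s-).
$$
If $P(L')=0$, then $B(s-)=-\mu(L')=0$, and $U(s)=\mu r_{L'}$. Otherwise, the identity
$$
P(L)\,(r(s)-\kappa_L)=P(L')\,(r(s)-\kappa_{L'})
$$
shows that the two coefficients have the same sign. Since $B(s-)B(s)\le0$, one of the two correction terms is nonnegative. This proves the first claim, and Theorem 1 then gives (5). ∎

### A.3 Proof of Theorem 2

Write $\Delta=N^{-1/2}\sum_ie_i\delta_{z_i}$, where $e$ is uniform over the sign vectors that sum to zero.

A *right block* is an index set $\{1,\dots,j\}$ with $z_j>0$. A *left block* is an index set $\{j,\dots,N\}$ with $z_j<0$. A block $I$ is *balanced* if $\sum_{i\in I}e_i=0$. Its *value* is $N^{-1/2}\sum_{i\in I}e_i\,r^\pm(z_i)$, with the sign $\pm$ given by its side. Let $E$ be the event that some balanced block has a value of modulus at least $u$.

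Consider a positive $s\in\mathcal C$. The sums of $e_i$ over $\{i:z_i>s\}$ and over $\{i:z_i\ge s\}$ have a nonpositive product. Partial sums move in unit steps, so some initial segment between these two sets has sum zero. This segment is either empty, in which case $U(s)=0$, or is a balanced block with value $U(s)$. Also $U(0)=\Delta r$. Applying Theorem 1 to $\pm\Delta$, on both sides of the origin, gives
$$
\{T\ge u,\ T>T_0\}\subseteq E\cup\{R\ge u\}. \tag{9}
$$

List the right blocks by increasing length, followed by the left blocks by increasing length. For $e\in E$, let $I$ be the first block that witnesses $E$. Obtain $e'$ from $e$ by reversing every sign outside $I$. Since $I$ is balanced, $e'$ still sums to zero.

Each earlier block is contained in $I$ or disjoint from it. So the reversal preserves whether that block is balanced, and the modulus of its value. Hence $e'$ selects the same block $I$, and $e\mapsto e'$ is an involution of $E$.

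On the side of $I$, the values of $\Delta r^\pm$ at $e$ and $e'$ average to the value of $I$. So $R\ge u$ holds at one of the two. It follows that $\mathbb P_\pi(E)\le2\,\mathbb P_\pi(E\cap\{R\ge u\})$, and therefore
$$
\mathbb P_\pi(E\cup\{R\ge u\})\le2\,\mathbb P_\pi(R\ge u).
$$
With (9), this proves (6). When $b_\pm=0$ we have $R=T_0$, and the right side of (9) contains all of $\{T\ge u\}$. This proves (7). Optimality of the constant is shown at the end of A.7. ∎

### A.4 Proof of Theorem 3

We have $\Delta r=\sqrt{N/(mn)}\sum_i(\xi_i-m/N)\,r(z_i)$. Its conditional expectation given $\xi_1,\dots,\xi_j$ is obtained by replacing the values $r(z_i)$, $i>j$, by their average. Substituting $\sum_{i>j}\xi_i=m-\sum_{i\le j}\xi_i$ shows that this expectation is affine in $\xi_j$, with slope $\sqrt{N/(mn)}\,h_j$. Hence
$$
M_j=\mathbb E_\pi[\Delta r\mid\xi_1,\dots,\xi_j],
$$
where we set $M_0=0$ and $M_N=M_{N-1}=\Delta r$.

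Apply Lemma 1 with $P$ replaced by the pooled empirical distribution. Then $\Delta r_L=M_j$, where $j$ counts the points outside $L$. Using (5) for both signs and both sides gives $T\le\max\{T_0,V\}$.

Given the past, the $j$th increment of $M$ lies in an interval of length $c_j=\sqrt{N/(mn)}\,|h_j|$. The maximal form of the Azuma-Hoeffding inequality (Hoeffding, 1963) gives
$$
\mathbb P_\pi\Big(\max_j|M_j|\ge u\Big)\le2\exp\Big(-2u^2\Big/\sum_jc_j^2\Big)=2e^{-u^2/(2\hat\tau_+^2)}.
$$
Adding the two sides proves the first tail bound. For the second, repeat the argument with $b_\pm=0$. The martingales then end at $\Delta g_0^\pm$, so their largest modulus dominates $T_0$, and hence $T$. ∎

### A.5 Statement and Proof of Lemma 2

Take $b=\mathrm{Cov}_P(g_0,\ell)/\mathrm{Var}_P(\ell)$, or $b=0$ if $\mathrm{Var}_P(\ell)=0$. Nondecreasing functions have nonnegative covariance, so $b\ge0$. With this choice, $\mathrm{Var}_P(r)=\tau^2$ and $\mathrm{Cov}_P(r,\ell)=0$.

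**Lemma 2.** *For this $b$, we have $\mathrm{Cov}_P(r_L,\ell)\ge0$ for all $L\in\mathcal L$.*

*Proof.* If $P(L)=0$, then $r_L=r$ almost surely, so assume $P(L)>0$. The function $r$ is quasi-convex, meaning that its sublevel sets are intervals. Let $I=\{x:r(x)<\kappa_L\}$.

Suppose first that $I$ does not meet $L^c$. Some $x_0\in L$ has $r(x_0)\le\kappa_L$. For $x<y$ in $L^c$, quasi-convexity gives
$$
\kappa_L\le r(x)\le\max\{r(x_0),r(y)\}=r(y).
$$
So $r_L$ is nondecreasing, and the claim follows.

Suppose instead that $I$ meets $L^c$. Then $I\cap L$ lies to the right of $L\setminus I$. Choose a constant $c$ with $\ell\ge c$ on $I\cap L$ and $\ell\le c$ on $L\setminus I$. The function $r-r_L=(r-\kappa_L)1_L$ has mean zero, and $\mathrm{Cov}_P(r,\ell)=0$. Therefore
$$
\mathrm{Cov}_P(r_L,\ell)=-\int_L(r-\kappa_L)(\ell-c)\,dP\ge0. \qquad∎
$$

### A.6 Proof of Theorem 4

Take $b$ as in A.5. Since $g_0$ and $\ell$ are nonnegative and nondecreasing, $|\kappa_L|\le Pg_0+bP\ell$. So the class $\{g_t\}\cup\{r_L\}$ has an envelope $C(1+|x|^k)$, and is Donsker. Hence
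$$
Y_N:=\max\Big\{\Delta g_0,\ \sup_L\Delta r_L\Big\}\ \overset d\to\ Y:=\max\Big\{\mathbb Gg_0,\ \sup_L\mathbb Gr_L\Big\}.
$$
Almost surely, no observation falls in a $P$-null member of $\mathcal L$. So (5) gives $\sup_t\Delta g_t\le Y_N$.

Let $v_L=\mathrm{Var}_P(r_L)$. The martingale property gives $v_L\le\tau^2$, and
$$
\mathrm{Cov}_P(r_L,r_{L'})=\min\{v_L,v_{L'}\},\qquad\mathrm{Cov}_P(r_L,r)=v_L.
$$
Since $g_0=r+b\ell$, Lemma 2 gives $\mathrm{Cov}_P(r_L,g_0)\ge v_L$.

Let $W$ be a standard Brownian motion. Compare $(\mathbb Gr_L,\mathbb Gg_0)$ with $(W(v_L),W(\sigma^2))$ by Slepian's inequality, first for finitely many $L$, and then for all $L$ by separability. This gives
$$
\mathbb P(Y>u)\le\mathbb P\Big(\max\Big\{W(\sigma^2),\ \sup_{v\le\tau^2}W(v)\Big\}>u\Big)=\bar\Phi(u/\sigma)+\bar\Phi(u/\tau). \tag{10}
$$
For the equality, note that $W$ reaches $u$ before time $\tau^2$ with probability $2\bar\Phi(u/\tau)$. Given this, $W(\sigma^2)\le u$ with probability $1/2$.

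The right side of (10) is continuous in $u>0$, so it also bounds $\mathbb P(Y\ge u)$. By the portmanteau theorem,
$$
\limsup\mathbb P\Big(\sup_t\Delta g_t>u\ge\Delta g_0\Big)\le\mathbb P(Y\ge u)-\bar\Phi(u/\sigma)\le\bar\Phi(u/\tau).
$$
A union bound over the two signs and the two sides gives (4). The upper bound in (8) follows from $\mathbb P(H>u)\le\liminf\mathbb P(\sup_t\Delta g_t>u)\le\mathbb P(Y\ge u)$. The lower bound follows from $H\ge\mathbb Gg_0$. ∎

### A.7 Proof of Theorem 5

**Part (a).** By a diagonal argument, it suffices to treat $\tau<\sigma$. Fix $J\ge1$. Put $v_1=\sigma^2-\tau^2$, and $v_j=\tau^2/J$ for $2\le j\le J+1$. For large $\lambda$, let $P$ put mass $v_j\lambda^{-2kj}$ at $\lambda^j$, and its remaining mass at $0$. As $\lambda\to\infty$,
$$
\mathrm{Var}_P(g_0)\to\sigma^2,\qquad\mathrm{Cov}_P(g_0,\ell)\sim v_1\lambda^{-1},\qquad\mathrm{Var}_P(\ell)\sim v_1\lambda^{-2}.
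$$
So the residual variance tends to $\sigma^2-v_1=\tau^2$.

Take the knots $t_0=0$ and $t_i=\lambda^i$ for $1\le i\le J$. Then $Pg_{t_i}\to0$, and $P(g_{t_i}g_{t_{i'}})\to\sum_{j>\max\{i,i'\}}v_j$. Hence
$$
(\mathbb Gg_{t_J},\dots,\mathbb Gg_{t_1},\mathbb Gg_0)\ \overset d\to\ \big(W(\tau^2/J),W(2\tau^2/J),\dots,W(\tau^2),W(\sigma^2)\big). \tag{11}
$$
Let $J\to\infty$ slowly enough as $\lambda\to\infty$. The maximum of the left side of (11), which is at most $H$, then converges in distribution to the Brownian maximum in (10). Together with the upper bound in (8), this proves (a).

**Part (b).** The upper bound follows from (8). For the lower bound, put $Z=\mathbb Gg_0$ and $D_t=\mathbb G(g_0-g_t)/(kt)$. As $t\downarrow0$, the function $(g_0-g_t)/(kt)$ tends to $\ell$ pointwise and is dominated by $\ell$, so it converges in $L_2(P)$. Thus $(Z,D_t)$ has an invertible covariance matrix $\Sigma_t$ for small $t$, and $(\Sigma_t^{-1})_{11}\to1/\tau^2$.

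The open set $O=\{(z,d):z<1<z-ktd\}$ has $(1,0)$ in its closure, and
$$
\mathbb P(H>u)-\bar\Phi(u/\sigma)=\mathbb P(H>u\ge Z)\ge\mathbb P\big((Z,D_t)\in uO\big).
$$
Integrating the normal density over dilates of small balls in $O$ gives
$$
\liminf_{u\to\infty}u^{-2}\log\mathbb P\big((Z,D_t)\in uO\big)\ge-\tfrac12\inf_{y\in O}y^\top\Sigma_t^{-1}y\ge-\tfrac12(\Sigma_t^{-1})_{11}.
$$
Letting $t\downarrow0$ proves (b).

**The constant in Theorem 2.** The convergence (11) also holds for $\sigma=\tau=1$, where $v_1=0$. Suppose that (6) or (7) held with a constant $C$ in place of 2. In either case, taking $b_\pm=0$ gives
$$
\mathbb P_\pi(T>u,\ T>T_0)\le C\,\mathbb P_\pi(T_0\ge u).
$$
Average over pooled samples drawn from the distribution $P$ above. Let $n\to\infty$, then $\lambda\to\infty$, and then $J\to\infty$. Since $\sup_{[0,1]}|W|>|W(1)|$ almost surely, we obtain
$$
\mathbb P\Big(\sup_{[0,1]}|W|>u\Big)\le2C\,\bar\Phi(u).
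$$
The left side is asymptotic to $4\bar\Phi(u)$ as $u\to\infty$, so $C\ge2$. ∎

### A.8 Proof of Proposition 1

Let $\nu_j=\mathbb EX_+^j$, with $\nu_0=1-p$, and let $q_j=\nu_j/\nu_{j-1}$. By Cauchy-Schwarz, $\nu_k^2\le(1-p)\nu_{2k}$, so $\sigma_k^2\ge p\,\nu_{2k}$. Bounding a variance by a second moment and minimizing over $b$ gives $\tau_k^2\le\nu_{2k}-\nu_{2k-1}^2/\nu_{2k-2}$. Thus
$$
\frac{\tau_k^2}{\sigma_k^2}\le\frac1p\Big(1-\frac{q_{2k-1}}{q_{2k}}\Big).
$$

For a log-concave density on $(0,\infty)$, the sequence $\nu_j/j!$, $j\ge0$, is log-concave (Karlin et al., 1961). So $q_j/j$ is nonincreasing, which gives (a).

In general, $q_j$ is nondecreasing by Cauchy-Schwarz, and $q_1=\mathbb E[X\mid X>0]$. If $X\le c$, then $q_j\le c$. Applying $1-x\le\log(1/x)$ and telescoping gives (b). ∎

### A.9 Proof of Corollary 1

Let $\Lambda_N$ be the likelihood ratio, and let $E_N=\{T>u\ge T_0\}$. Use the subscripts 0 and 1 for the null and the alternative. For any $c>0$,
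$$
\mathbb P_1(E_N^c)\ge\mathbb E_0[\Lambda_N1_{E_N^c}]\ge\mathbb E_0\min\{\Lambda_N,c\}-c\,\mathbb P_0(E_N).
$$
Take $z=\bar\Phi^{-1}(\epsilon(u))$ and $c=e^{\delta z-\delta^2/2}$. The expectation on the right tends to $1-\bar\Phi(z-\delta)+c\,\epsilon(u)$. The result now follows from (4). ∎

### A.10 Proof of Corollary 2

The inequalities for $\widetilde T$ follow from $\hat\tau\le\hat\sigma$ and $T\le\max\{T_0,V\}$. Since $T_0\le T$, the tail bound follows by adding the two bounds in Theorem 3.

For the limits, fix $b$ and let $\bar r$ be the pooled mean of $r$. Helmert's identity states that
$$
\sum_{j<N}\frac{N-j}{N-j+1}\,h_j^2=\sum_i\big(r(z_i)-\bar r\big)^2.
$$
Separating the last $K$ indices, for any integer $K\ge1$, gives
$$
0\le\sum_jh_j^2-\sum_i\big(r(z_i)-\bar r\big)^2\le\frac1K\sum_jh_j^2+4K\max_ir(z_i)^2.
$$
By the moment assumption, the maximum is $o(N)$ almost surely. Hence $N^{-1}\sum_jh_j^2$ tends to the variance of $r$ under $(P+Q)/2$.

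Both quantities are quadratic in $b$. The limit has a positive leading coefficient, because both sides of the origin are charged. So the minima over $b\ge0$ converge as well. As $N/(4mn)=1/N$, this gives $\hat\sigma\to\sigma_*$ and $\hat\tau\to\tau_*$.

Finally, the class $\{g_t^\pm\}$ is Glivenko-Cantelli. If the population supremum is not attained at $t=0$, then almost surely $T>T_0$ for all large $N$, and so $\widetilde T\ge T/\hat\tau$. ∎

### A.11 Proof of Proposition 2

For each unit vector $w$, construct $b_w$ and $r_{w,L}$ from the law of $w^\top X$, as in A.5.

For a small fixed $\eta>0$, the probabilities $P(w^\top X>\eta)$ and $P(w^\top X<0)$ are positive and lower semicontinuous in $w$. By compactness they are bounded away from zero, and hence so is the variance of $(w^\top X)_+^{k-1}$. It follows that $b_w$ is bounded.

The class of functions $x\mapsto r_{w,L}(w^\top x)$ therefore has an envelope $C(1+\|x\|^k)$, and is Donsker. No $L\in\mathcal L$ is null for any projection, so (5) applies to all $w$ at once. It gives
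$$
T\le\max\Big\{T_0,\ \sup_{w,L}|\Delta r_{w,L}|\Big\}.
$$
The supremum converges in distribution to $V_\infty=\sup_{w,L}|\mathbb Gr_{w,L}|$. This is almost surely finite, and each coordinate has variance at most $\tau_*^2$. By Gaussian concentration (Borell, 1975), $c=\mathbb EV_\infty$ is finite, and $\mathbb P(V_\infty\ge u)\le e^{-(u-c)^2/(2\tau_*^2)}$ for $u>c$. The portmanteau theorem gives the first claim. The second follows from the central limit theorem in each fixed direction. ∎

## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Barber, R. F. (2024). Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. *Electronic Communications in Probability*, 29.

Barrett, G. F. and Donald, S. G. (2003). Consistent tests for stochastic dominance. *Econometrica*, 71.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30.

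Gao, F. and Yang, X. (2014). Upper tail probabilities of integrated Brownian motions. arXiv:1410.4936.

Gnedenko, B. V. and Korolyuk, V. S. (1951). On the maximum discrepancy between two empirical distributions. *Doklady Akademii Nauk SSSR*, 80.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Karlin, S., Proschan, F., and Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 11.

Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory of Probability and Its Applications*, 26.

McFadden, D. (1989). Testing for stochastic dominance. In *Studies in the Economics of Uncertainty*. Springer.

Paik, S., Celentano, M., Green, A., and Tibshirani, R. J. (2023). Integral probability metrics meet neural networks: The Radon-Kolmogorov-Smirnov test. arXiv:2309.02422.

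Sadhanala, V., Wang, Y.-X., Ramdas, A., and Tibshirani, R. J. (2019). A higher-order Kolmogorov-Smirnov test. *AISTATS*. arXiv:1903.10083.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41.

Talagrand, M. (1988). Small tails for the supremum of a Gaussian process. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 24.

Taylor, J., Takemura, A., and Adler, R. J. (2005). Validity of the expected Euler characteristic heuristic. *Annals of Probability*, 33.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y.-X., Smola, A., and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. *ICML*. arXiv:1405.0558.
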